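# From VARMA to dynamic factor models: existence, lag orders and a Ledermann-type bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic factor model (DFM) whose factors follow a finite-order VAR is known to be a VARMA model. The converse question, which VARMA models are DFMs, is studied here through two integers: the McMillan degree $m$, and the dimension $n$ of the space spanned by the autocovariances at nonzero lags. Every model with $m<n$ is shown to be a DFM, with sharp bounds on the lag order of the factors. For $n\le m\le n(n+1)/2$, the DFMs and the remaining models both contain open sets. For larger $m$, the DFMs have codimension $m-n(n+1)/2$. The exact codimension is also found for each fixed lag order. In particular, almost every reduced-rank VAR of sufficiently high dimension is exactly a DFM.

## 1 Introduction

Consider a stationary series $X_t\in\mathbb R^d$, $t\in\mathbb Z$, generated by a vector autoregressive moving average model, VARMA$(k,\ell)$,

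$$X_t=\sum_{i=1}^k\widetilde\Phi_iX_{t-i}+\zeta_t+\sum_{j=1}^{\ell}\Theta_j\zeta_{t-j},\qquad \{\zeta_t\}\sim \mathrm{WN}(0,\Sigma_\zeta).\tag{1.1}$$

We assume that $\Sigma_\zeta>0$ and that the determinants of the two lag polynomials have no zeros in the closed unit disk. A second description of multivariate dynamics is the dynamic factor model (DFM)

$$X_t=\Lambda f_t+\epsilon_t,\qquad f_t=\sum_{i=1}^p\Phi_if_{t-i}+\eta_t.\tag{1.2}$$

Here $\Lambda$ is $d\times r$ of rank $r$, and the factors form a causal VAR$(p)$ series with $\{\eta_t\}\sim\mathrm{WN}(0,\Sigma_\eta)$. The errors $\{\epsilon_t\}\sim\mathrm{WN}(0,\Sigma_\epsilon)$ have $\Sigma_\epsilon>0$ and are uncorrelated with the factors at all lags. We say that $\{X_t\}$ *is a DFM$(r,p)$* if it has the autocovariance function (ACVF) of such a model. The DFM is *regular* if $\Sigma_\eta>0$. Our constructions give regular DFMs, and our impossibility statements also cover singular $\Sigma_\eta$.

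Bhamidi, Patel and Pipiras (2023) proved that (1.2) is a VARMA$(p,p)$ model with reduced-rank coefficients, and contrasted it with reduced-rank VAR models. We ask about the opposite direction. *Which VARMA models are DFMs, and with how many factors and lags?* One might expect very few. In dimension one, an AR$(m)$ series plus noise has $m+2$ parameters, against $2m+1$ for an ARMA$(m,m)$ series (Pagano, 1974; Granger and Morris, 1976).

In this paper, we find that the multivariate picture is different. Let $m$ be the McMillan degree of the model, and let $n$ be the dimension of the space spanned by the columns of its autocovariances at nonzero lags. If $m<n$, the model is *always* a regular DFM with $n$ factors. The smallest lag order that serves all such models is $2m-n+1$, and the smallest that serves almost all of them is $\lceil m/(n-m)\rceil$. If $m\ge n$, an open set of models has no DFM representation. For all $n$, $m$ and $p$, we compute the dimension of the set of DFMs of lag order $p$. For example, DFMs contain an open set of VARMA$(k,k)$ models if and only if $d\ge 2k-1$, and for large $d$ the least lag order that achieves this is $2k^2$.

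The converse statements known to us concern other versions of (1.2). Peña and Box (1987) and Lam and Yao (2012) recover the loading space from lagged autocovariances, without requiring VAR factors. Cubadda and Hecq (2022) and Wang, Zhang, Li and Tsay (2023) write reduced-rank VARs in factor form, but with errors that are degenerate or correlated with the factors. Closest to our existence theorem is the result of Anderson and Deistler (2008) that a *singular* VARMA series is *generically* a singular VAR; see also Lippi, Deistler and Anderson (2022, Section 3.3). We use their idea that a tall spectral factor tends to have no zeros. Here, however, only an auxiliary matrix needs to be generic, so no model is excluded, and the resulting VAR is nonsingular. Closest to our dimension formula is the work of Helmke, Rosenthal and Wang (2006) on pole assignment, discussed in Section 4.2.

Section 2 reduces the question to a system of nonlinear matrix equations. Section 3 solves this system when $m<n$, and Section 4 measures the set on which it is solvable in general. The main result and its consequences are gathered in Section 5, followed by conclusions in Section 6. The longer proofs are in the Appendix.

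## 2 Preliminaries

### 2.1 Simplified Form of VARMA

Write $\Gamma(h)=\mathbb E X_{t+h}X_t'$ and $g(z)=\sum_h\Gamma(h)z^h$, and suppose that $\{X_t\}$ is not white noise. The *McMillan degree* $m\geq 1$ is the rank of the block Hankel matrix $(\Gamma(i+j-1))_{i,j\ge1}$. By realization theory (Hannan and Deistler, 2012, Chapters 1–2),

$$\Gamma(h)=CA^{h-1}G,\qquad h\ge1,\tag{2.1}$$

where the $m\times m$ matrix $A$ is stable (its spectral radius is below one) and $(A,G,C)$ is minimal. Minimality means that $(C,A)$ and $(G',A')$ are observable. A pair $(C,A)$ is *observable* if $\ker C$ contains no complex eigenvector of $A$. Equivalently, the matrix $O_p(C,A)$ with block rows $C,CA,\dots,CA^{p-1}$ has rank $m$ for large $p$. Conversely, every ACVF of this form with $g>0$ on the unit circle comes from a model (1.1).

The columns of $\Gamma(h)$, $h\neq0$, span the space $\mathcal K=\operatorname{ran}[C,G']$. We put $n=\dim\mathcal K$, so that $n\le\min(d,2m)$, and call $(n,m)$ the *type* of the model. Let the columns of $L$ be a basis of $\mathcal K$ with $L'\Gamma(0)^{-1}L=I_n$, and set $W_t=L'\Gamma(0)^{-1}X_t$.

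**Lemma 2.1.** *The $n$-vector series $\{W_t\}$ has type $(n,m)$. If $\{X_t\}$ is a DFM$(r,p)$, then $r\ge n$ and $\{W_t\}$ is a DFM$(n,p)$. If $\{W_t\}$ is a (regular) DFM$(n,p)$, then so is $\{X_t\}$.*

We may therefore take $d=r=n$ and $\Lambda=I_n$. For $1\le n\le 2m$, let $\mathcal V=\mathcal V_{n,m}$ be the set of parameters $\theta=(A,G,C,\Gamma(0))$ of $n$-vector models of type $(n,m)$. It is a nonempty open set in a Euclidean space of dimension

$$\dim\mathcal V=m^2+2mn+\nu,\qquad \nu:=n(n+1)/2.$$

Let $\mathcal D_p\subset\mathcal V$ consist of the parameters of series that are a DFM$(n,p)$, and let $\mathcal D=\bigcup_p\mathcal D_p$. A property is *generic* if it holds off the zero set of a nonzero polynomial.

### 2.2 Candidate Factor Series

Adding white noise changes an ACVF only at lag zero. The factor series must thus satisfy (2.1) as well.

**Lemma 2.2.** *For a stationary series $\{y_t\}$ whose ACVF satisfies (2.1), the following are equivalent.*

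*(a) $\{y_t\}$ is a causal VAR$(p)$ series, possibly with singular error covariance.*

*(b) The best linear predictor of $y_t$ from its entire past is a linear function of $y_{t-1},\dots,y_{t-p}$.*

*(c) For some $\{\eta_t\}\sim\mathrm{WN}(0,\Omega)$ and some $K$ with $(A-KC)^p=0$, the series is the stationary solution of*

$$x_{t+1}=Ax_t+K\eta_t,\qquad y_t=Cx_t+\eta_t.\tag{2.2}$$

*In (c), the VAR errors are $\eta_t$ and the VAR matrices are $\Phi_i=CF^{i-1}K$, where $F=A-KC$.*

Both lemmas are proved in Appendix A. Taking second moments in (2.2), we see that $\theta\in\mathcal D_p$ if and only if the system

$$P=APA'+K\Omega K',\qquad G=APC'+K\Omega,\qquad \Gamma(0)=CPC'+\Omega+R,\tag{2.3}$$

$$(A-KC)^p=0\tag{2.4}$$

has a solution $(P,K,\Omega,R)$ with $\Omega\ge0$ and $R>0$. Here $\Omega$ and $R$ stand for $\Sigma_\eta$ and $\Sigma_\epsilon$. In particular, $\mathcal D_p$ is semialgebraic, and $\mathcal D_p=\mathcal D$ for $p\ge m$.

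Two necessary conditions follow. First, $O_j(C,A)$ and $O_j(C,F)$ have the same kernel for every $j$. Since $F^p=0$, observability gives

$$\operatorname{rank}O_p(C,A)=m.\tag{2.5}$$

Second, if $A$ is invertible, (2.3) yields $\Gamma(0)-CA^{-1}G-R=(I_n-CA^{-1}K)\Omega$. The matrices $I_n-CA^{-1}K$ and $I_m-A^{-1}KC=A^{-1}F$ have the same nullity, which is at least $m/p$. Hence

$$\operatorname{rank}\big(\Gamma(0)-CA^{-1}G-R\big)\le n-m/p.\tag{2.6}$$

## 3 Existence of DFM Representations

We begin with a case in which the DFM can be written down explicitly, and then treat all models with $m<n$.

### 3.1 Case of a Reduced-Rank VAR

Let $\{X_t\}$ be the causal VAR$(k)$ series

$$X_t=\alpha\sum_{h=1}^k\beta_h'X_{t-h}+\zeta_t,\qquad \alpha,\beta_h\in\mathbb R^{d\times s}.\tag{3.1}$$

Put $B=[\Sigma_\zeta^{-1}\alpha,\beta_1,\dots,\beta_k]$ and $D(z)=\operatorname{diag}(I_s,zI_s,\dots,z^kI_s)$. With $\widetilde\Phi(z)=I_d-\alpha\sum_h\beta_h'z^h$, expanding $g(z)^{-1}=\widetilde\Phi(1/z)'\Sigma_\zeta^{-1}\widetilde\Phi(z)$ gives

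$$g(z)^{-1}=\Sigma_\zeta^{-1}-BD(1/z)M_0D(z)B'.$$

The symmetric matrix $M_0$ has $(0,0)$ block $0$, blocks $I_s$ in the rest of block row and column $0$, and blocks $-\alpha'\Sigma_\zeta^{-1}\alpha$ elsewhere. Choose $\tau>0$ such that $M=M_0+\tau I>0$, and define

$$\Sigma_\epsilon=(\Sigma_\zeta^{-1}+\tau BB')^{-1},\qquad \Lambda=\Sigma_\epsilon B,\qquad \Pi(z)=D(1/z)M^{-1}D(z)-B'\Sigma_\epsilon B.\tag{3.2}$$

Then $g(z)^{-1}=\Sigma_\epsilon^{-1}-BD(1/z)MD(z)B'$. On the unit circle, $g^{-1}$ and $\Pi$ are the two Schur complements of one Hermitian block matrix with positive definite diagonal blocks. So $\Pi>0$ there, and the Woodbury identity gives

$$g(z)=\Sigma_\epsilon+\Lambda\,\Pi(z)^{-1}\Lambda'.$$

The trigonometric polynomial $\Pi$ has degree at most $k$. By the matrix Fejér–Riesz theorem, $\Pi(z)=\Phi(1/z)'\Sigma_\eta^{-1}\Phi(z)$ for some $\Sigma_\eta>0$ and a causal VAR$(k)$ polynomial $\Phi$. This proves the following.

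**Theorem 3.1.** *If $B$ has full column rank, then (3.1) is a regular DFM$((k+1)s,k)$, with loadings and error covariance given by (3.2).*

### 3.2 General Case

For a symmetric $m\times m$ matrix $P$, put

$$\mathcal L(P)=\begin{pmatrix}Q&S\\S'&T\end{pmatrix}:=\begin{pmatrix}P-APA'&G-APC'\\G'-CPA'&\Gamma(0)-CPC'\end{pmatrix}.\tag{3.3}$$

The inequality $\mathcal L(P)>0$ is familiar from stochastic realization (Lindquist and Picci, 2015), and it holds on a nonempty open set of $P$. For such a $P$, take *any* $m\times n$ matrix $K$ with

$$KS'=Q.\tag{3.4}$$

Since $Q>0$, we have $\mathbb R^n=\operatorname{ran}S'\oplus\ker K$. Let $\Pi_K$ be the orthogonal projection onto $\ker K$, and set

$$\Omega=S'Q^{-1}S+\tau\Pi_K,\qquad R=T-\Omega.\tag{3.5}$$

Then $K\Omega=S$ and $K\Omega K'=Q$, so (2.3) holds. Moreover $\Omega>0$ for all $\tau>0$, and $R>0$ for small $\tau$ because $T-S'Q^{-1}S>0$.

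Only (2.4) remains. When $m<n$, the linear equation (3.4) leaves $m(n-m)$ free parameters in $K$. We show in Appendix B that, for generic $P$, these can always be used to make $A-KC$ nilpotent.

**Theorem 3.2.** *Let $m<n$. Every $\theta\in\mathcal V_{n,m}$ is a regular DFM$(n,2m-n+1)$. A generic $\theta\in\mathcal V_{n,m}$ is a regular DFM$(n,\lceil m/(n-m)\rceil)$.*

Neither order can be lowered by any other construction.

**Theorem 3.3.** *Let $m<n$. Some $\theta\in\mathcal V_{n,m}$ lies in no $\mathcal D_p$ with $p<2m-n+1$. Some nonempty open subset of $\mathcal V_{n,m}$ meets no $\mathcal D_p$ with $p<m/(n-m)$.*

**Remark 3.4.** The errors in Theorem 3.2 need not be small. Let $R_0\geq 0$ satisfy $R_0<g(z)$ on the unit circle. Then $g-R_0$ has the same type as $g$, and applying the theorem to it gives a representation of $\{X_t\}$ with $\Sigma_\epsilon>R_0$.

## 4 Size of the Class of DFMs

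### 4.1 Codimension for Each Lag Order

Write $m=ap+b$ with integers $a\ge0$ and $0\le b<p$, and let

$$c(m,p)=b(a+1)^2+(p-b)a^2=\frac{m^2+b(p-b)}{p}.\tag{4.1}$$

This is the codimension of $\{F:F^p=0\}$ among $m\times m$ matrices. Thus (2.4) imposes $c(m,p)$ conditions, while $R$ supplies $\nu$ unknowns. The next theorem, proved in Appendix C, shows that this count is exact for every $p\ge2$, and gives the correct value for $p=1$.

**Theorem 4.1.** *Let $1\le n\le 2m$ and $p\geq1$. If $m>np$, then $\mathcal D_p$ is empty. Otherwise,*

$$\dim\mathcal V-\dim\mathcal D_p=\begin{cases}\dbinom{2m-n}{2},&p=1,\\[2mm] \max\{0,\;c(m,p)-n(n+1)/2\},&p\ge2.\end{cases}\tag{4.2}$$

*The regular DFMs in $\mathcal D_p$ form a set of the same dimension.*

A semialgebraic set of full dimension has interior points. So for $p\ge2$ and $m\le np$, the set $\mathcal D_p$ contains a nonempty open set if and only if

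$$c(m,p)\le n(n+1)/2.\tag{4.3}$$

### 4.2 Connections to Ledermann's Bound and Pole Assignment

Ledermann (1937) compared parameter counts to find how many static factors are needed before a factor model can fit an open set of covariance matrices. Inequality (4.3) plays this role for the lag order of a DFM. When $n$ is large, it asks for $p$ to be at least about $2(m/n)^2$.

The passage from $g^{-1}$ to $(g-R)^{-1}$ is a symmetric output feedback. Helmke, Rosenthal and Wang (2006, Theorem 3.5) considered generic $n\times n$ transfer functions of McMillan degree $\delta$ with $H(s)=H(-s)'$. They showed that *complex* symmetric feedback can assign a *generic* even characteristic polynomial if and only if $\delta\le n(n+1)$. As $g$ has degree $2m$, this agrees with (4.3) for $p\geq m$. A DFM representation demands more. The matrix $R$ must be real with $0<R\le g$, and all eigenvalues of $F$ must be zero, in Jordan blocks of size at most $p$. Positivity produces the additional threshold $m=n$ in Theorem 5.1 below, and the Jordan structure produces the dependence on $p$ in (4.2).

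## 5 DFM Representations of VARMA Models

### 5.1 Main Results

One ingredient is still missing, namely an open set of models with $m\ge n$ that are not DFMs. Take $A=\frac12I_m$, $C=G'=[I_n,0]$ and $\Gamma(0)=\frac32I_n$. On the unit circle,

$$g(z)=\Big(\tfrac32+2\operatorname{Re}\frac{z}{1-z/2}\Big)I_n\ge\tfrac16I_n,\qquad\text{while}\qquad\Gamma(0)-CA^{-1}G=-\tfrac12I_n.$$

Generic small perturbations of these parameters lie in $\mathcal V_{n,m}$. For them, $\Gamma(0)-CA^{-1}G-R$ has negative definite symmetric part for every $R>0$. It is therefore invertible, and (2.6) fails for every $p$.

We combine this with Lemma 2.1, Theorems 3.2 and 3.3, and Theorem 4.1 for $p=\max(m,2)$, where $c(m,p)=m$.

**Theorem 5.1.** *Consider the VARMA models (1.1) of type $(n,m)$.*

1. *If such a model is a DFM, its least number of factors is $n$. Further factors never reduce the lag order.*
2. *If $m<n$, every such model is a regular DFM. The least lag order that suffices for all of them is $2m-n+1$. The least that suffices for almost all of them is $\lceil m/(n-m)\rceil$.*
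3. *If $n\le m\le n(n+1)/2$, then $\mathcal D$ and $\mathcal V\setminus\mathcal D$ both have nonempty interior.*
4. *If $m>n(n+1)/2$, then $\mathcal D$ has codimension $m-n(n+1)/2$ in $\mathcal V$.*

**Remark 5.2.** A generic triple $(A,G,C)$ in dimension $d$ has $n=\min(d,2m)$. Hence almost every VARMA model with more series than states is a DFM. When $d\ge2m$, it has $2m$ factors following a VAR$(1)$ model.

### 5.2 Unrestricted VARMA Models

Let $n=d$ and $m=dk$. On an open dense subset of $\mathcal V_{d,dk}$, the matrix $O_k(C,A)$ is invertible. There the equation $CA^k=\sum_{i=1}^k\widetilde\Phi_iCA^{k-i}$ determines the VAR part of a VARMA$(k,k)$ model, and spectral factorization determines the rest. Conversely, the block companion realization of a generic VARMA$(k,k)$ model belongs to this subset. Up to a change of state basis, these continuous maps are inverse to each other (Hannan and Deistler, 2012, Chapter 2). Statements about interior points therefore pass between the two parametrizations.

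**Corollary 5.3.** *The DFMs contain a nonempty open set of $d$-vector VARMA$(k,k)$ models if and only if $d\ge2k-1$. If $d\ge2k^2$, the least lag order for which this happens is $p=2k^2$.*

The first claim is the inequality $dk\le d(d+1)/2$. For the second, (4.1) gives $c(dk,2k^2)\le(d^2+k^2)/2\le\nu$. If $2\le p<2k^2$, then $c(dk,p)\ge d^2k^2/(2k^2-1)>\nu$. If $p=1$, the set $\mathcal D_1$ is empty for $k\geq2$ and has codimension $\binom d2>0$ for $k=1$.

For example, when $d\geq2$, VAR$(1)$ factors give only a null set of VARMA$(1,1)$ models, whereas VAR$(2)$ factors give a set with interior.

### 5.3 Connections to Reduced-Rank VAR Models

By Theorem 3.1, almost every model (3.1) with $d\ge(k+1)s$ is a DFM of the same lag order. For one lag, the exceptions can be described completely.

**Corollary 5.4.** *A causal VAR$(1)$ series $X_t=\widetilde\Phi X_{t-1}+\zeta_t$ with $\widetilde\Phi\ne0$ is a DFM if and only if*

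$$\operatorname{ran}\widetilde\Phi\neq\operatorname{ran}(\Sigma_\zeta\widetilde\Phi').\tag{5.1}$$

Indeed, $\Gamma(h)=\widetilde\Phi^h\Gamma(0)$ and $\Gamma(0)=\widetilde\Phi\Gamma(0)\widetilde\Phi'+\Sigma_\zeta$. These give $m=\operatorname{rank}\widetilde\Phi$ and $\mathcal K=\operatorname{ran}\widetilde\Phi+\operatorname{ran}(\Sigma_\zeta\widetilde\Phi')$. So (5.1) says that $m<n$, and Theorem 5.1 applies. If instead $m=n$, the decomposition (A.1) below shows that $\{W_t\}$ is a VAR$(1)$ series. Its transition matrix $A$ has rank $m=n$. With $C=I_n$ and $G=A\Gamma_W(0)$, condition (2.6) would make $R$ singular, which is impossible.

Bhamidi, Patel and Pipiras (2023, Section 5.3) compare DFMs with the VAR having $\widetilde\Phi=\phi\mathbf 1\mathbf 1'/d$ and $\Sigma_\zeta=I_d$. For $\phi\neq0$, this model violates (5.1), so it is not a DFM$(r,p)$ for any $r$ and $p$. The factor that they associate with it is correlated with past errors. The example is exceptional, however. Replacing $\mathbf 1\mathbf 1'$ by $\mathbf 1v'$, with any $v$ near but not proportional to $\mathbf 1$, gives a regular DFM$(2,1)$. Their distinction between strong and weak factors concerns $d\to\infty$ and is unaffected.

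## 6 Conclusions

The passage from VARMA models to DFMs has two thresholds. Below $m=n$ it is always possible, through a linear matrix inequality followed by an eigenvalue assignment. From $m=n$ to $m=n(n+1)/2$ it is possible on one open set and impossible on another. Beyond that it is possible only on a set of positive codimension, which we have computed for every lag order. One consequence is that most reduced-rank VARs in high dimension have exactly the second moments of a DFM.

For a general model with $m\ge n$, we have no membership test simpler than (2.3)–(2.4). We have also not treated the stricter model in which $\Sigma_\epsilon$ must be diagonal.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

We use the classical deadbeat construction (see O'Reilly, 1981), with a proof for completeness.

**Lemma A.1.** *If $\ker O_p(H,F_0)\subset\ker F_0^p$, then $(F_0-JH)^p=0$ for some $J$.*

*Proof.* Let $\mathcal S_j=\{u:(F_0')^ju\in\sum_{i<j}\operatorname{ran}((F_0')^iH')\}$. These spaces increase from $\mathcal S_0=\{0\}$. Taking orthogonal complements in the hypothesis gives $\mathcal S_p=\mathbb R^m$. For $u\in\mathcal S_{j+1}$ there is a $w$ with $F_0'u-H'w\in\mathcal S_j$. Define $J'u=w$ on a basis adapted to the chain. Then $(F_0-JH)'$ maps each $\mathcal S_{j+1}$ into $\mathcal S_j$. ∎

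*Proof of Lemma 2.2.* Clearly (a) implies (b). Under (c) we have $x_{t+1}=Fx_t+Ky_t$, so $y_t=\sum_{i=1}^pCF^{i-1}Ky_{t-i}+\eta_t$. The VAR polynomial has determinant

$$\det\big(I-zC(I-zF)^{-1}K\big)=\frac{\det(I-zA)}{\det(I-zF)}=\det(I-zA).$$

This has no zeros in the closed unit disk, which gives (a).

We next construct an innovations form, without using (b). Let $\mathcal H_t$ be the closed span of the components of $y_s$, $s<t$. Let $x_t$ be the projection of $(y_t',\dots,y_{t+m-1}')'$ on $\mathcal H_t$, multiplied by a left inverse of $O_m(C,A)$. Then

$$\mathbb Ex_ty_{t-j}'=A^{j-1}G,\qquad j\ge1.$$

Elements of $\mathcal H_t$ are determined by their covariances with the past. So $y_t$ and $x_{t+1}$ have projections $Cx_t$ and $Ax_t$ on $\mathcal H_t$. Thus (2.2) holds with the innovations $\eta_t$ of $\{y_t\}$ and some matrix $K_0$. Also $\operatorname{Var}x_t>0$, since $(G',A')$ is observable.

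Now assume (b). All multistep predictors depend on the last $p$ observations only, so $x_p$ is a linear function of $y_0,\dots,y_{p-1}$. By (2.2), this is a linear identity in the uncorrelated vectors $x_0,\eta_0,\dots,\eta_{p-1}$. It therefore holds at every point of $\mathbb R^m\times(\operatorname{ran}\Omega)^p$.

Put $F_0=A-K_0C$ and choose $N$ with $\ker N=\operatorname{ran}\Omega$. For $v\in\ker O_p(NC,F_0)$, we may evaluate the identity at $x_0=v$, $\eta_i=-CF_0^iv$. There $y_0=\dots=y_{p-1}=0$ and $x_p=F_0^pv$, so $F_0^pv=0$. Lemma A.1 gives $J$ with $(F_0-JNC)^p=0$. As $N\eta_t=0$, statement (c) holds with $K=K_0+JN$. ∎

*Proof of Lemma 2.1.* The projection $I_d-LL'\Gamma(0)^{-1}$ annihilates $\mathcal K$. Hence $X_t-LW_t$ is uncorrelated with $X_s$ for $s\ne t$, and also with $W_t$. After a linear change of coordinates,

$$X_t=(W_t',V_t')',\tag{A.1}$$

where $\{V_t\}$ is nonsingular white noise, uncorrelated with $\{W_t\}$ at all lags. This proves the first claim. It also proves the last, since $V_t$ can be appended to the errors.

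Suppose that $\{X_t\}$ is a DFM$(r,p)$. Then $\mathcal K\subset\operatorname{ran}\Lambda$, so $r\ge n$. Since $\Lambda$ has a left inverse, $\chi_t=\Lambda f_t$ has property (b). Split $\chi_t$ into $\chi_t^{(1)},\chi_t^{(2)}$ as in (A.1), and let $y_t$ be the residual from regressing $\chi^{(1)}_t$ on $\chi^{(2)}_t$.

The ACVFs of $\chi$ and $X$ agree at nonzero lags. So $\{y_t\}$ is uncorrelated with $\{\chi^{(2)}_t\}$ at all lags, and inherits (b) from $\chi$. Moreover $\Gamma_y(h)=\Gamma_W(h)$ for $h\ne0$, and $\Gamma_y(0)\le\operatorname{Var}\chi_t^{(1)}<\Gamma_W(0)$. By Lemma 2.2, $\{W_t\}$ is a DFM$(n,p)$. ∎

## Appendix B. Proofs of Theorems 3.2 and 3.3

Throughout, $e=n-m$, so $1\le e\le m$.

**Lemma B.1.** *Fix $\theta\in\mathcal V_{n,m}$. For generic symmetric $P$, the matrix $S'$ in (3.3) has full column rank, and so does*

$$\begin{pmatrix}A-\lambda I&Q\\C&S'\end{pmatrix}\quad\text{for every }\lambda\in\mathbb C.\tag{B.1}$$

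*Proof.* We work over $\mathbb C$, with primes still denoting transposes. The space $\mathcal N=\{(\xi,\beta):C\xi+G'\beta=0\}$ has dimension $2m-n=m-e$. Suppose that $(v,\beta)\neq0$ lies in the kernel of (B.1), and put $\xi=v-PA'\beta$. The two block rows become

$$P(I-\lambda A')\beta=(\lambda I-A)\xi,\qquad(\xi,\beta)\in\mathcal N\setminus\{0\}.\tag{B.2}$$

We claim that $(I-\lambda A')\beta\ne0$. Otherwise $A\xi=\lambda\xi$. If $\beta=0$, then $\xi$ is an eigenvector of $A$ in $\ker C$. If $\beta\neq0$, stability gives $|\lambda|>1$ and hence $\xi=0$, so $\beta$ is an eigenvector of $A'$ in $\ker G'$. Both cases contradict minimality.

For $w\neq0$, the map $P\mapsto Pw$ takes the symmetric matrices onto $\mathbb C^m$. So (B.2) imposes $m$ independent linear conditions on $P$ for each $\lambda$ and each line in $\mathcal N$. These choices range over a set of dimension at most $1+(m-e-1)<m$. The offending $P$ thus lie in a proper algebraic subset.

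If $S'\beta=0$ with $\beta\neq0$, then $PA'\beta=-\xi$ for some $(\xi,\beta)\in\mathcal N$. Here $A'\beta\ne0$, since otherwise $G'\beta=0$ too, contradicting minimality. The same count applies, now without $\lambda$. Finally, the real points of a proper complex algebraic subset form a proper real algebraic subset. ∎

*Proof of Theorem 3.2.* We first check that $\mathcal L(P)>0$ is solvable. Choose $\delta>0$ with $g>\delta I$ on the unit circle. The innovations form of Appendix A, applied to $g-\delta I$, gives $P_0$ with $\mathcal L(P_0)\ge\operatorname{diag}(0,\delta I)$. Let $P_1-AP_1A'=I$. Then for small $\tau>0$,

$$\mathcal L(P_0+\tau P_1)\ge\begin{pmatrix}\tau I&-\tau AP_1C'\\-\tau CP_1A'&\delta I-\tau CP_1C'\end{pmatrix}>0.$$

The solution set is open, so it contains a $P$ satisfying Lemma B.1. Choose $K_0$ with $K_0S'=Q$, and an $e\times n$ matrix $N$ with $\ker N=\operatorname{ran}S'$. Every $K=K_0+JN$ satisfies (3.4), and

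$$A-KC=F_0-JH,\qquad F_0=A-K_0C,\quad H=NC.$$

The pair $(H,F_0)$ is observable. To see this, let $F_0v=\lambda v$ and $Hv=0$. Then $Cv=-S'\beta$ for some $\beta$, and $(A-\lambda I)v=K_0Cv=-Q\beta$. By Lemma B.1, $v=0$.

Since $\operatorname{ran}[C,S']=\operatorname{ran}[C,G']=\mathbb R^n$, the matrix $H$ has rank $e$. The ranks of $O_j(H,F_0)$ start at $e$ and increase strictly until they reach $m$. Hence $O_p(H,F_0)$ has rank $m$ for $p=m-e+1=2m-n+1$. Lemma A.1 gives (2.4), and (3.5) completes a regular DFM.

For the generic statement, let $p=\lceil m/e\rceil$. Split $S'$ into its first $m$ rows $S_1$ and its last $e$ rows $S_2$. When $S_1$ is invertible, take $K_0=[QS_1^{-1},0]$ and $N=[-S_2S_1^{-1},I_e]$. The entries of $O_p(H,F_0)$ are then rational functions of $(A,G,C,P)$.

At $P=0$ and $G=[I_m,0]$, we have $F_0=A$, and $H$ consists of the last $e$ rows of $C$. Choose this pair as a direct sum of $e$ observable single-output pairs of sizes at most $p$. Then $O_p(H,F_0)$ has rank $m$. So some $m\times m$ minor is a nonzero rational function. Multiplying it by a high power of $\det S_1$ gives a nonzero polynomial $\pi(A,G,C,P)$ divisible by $\det S_1$.

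For generic $(A,G,C)$, the polynomial $\pi(A,G,C,\cdot)$ is not identically zero. We can therefore choose $P$ with $\mathcal L(P)>0$ and $\pi\neq0$, and conclude as before. ∎

*Proof of Theorem 3.3.* Let $A$ be stable and diagonal with distinct entries, and let $G=[I_m,0]$. Let the first $m$ rows of $C$ vanish, and let its last $e$ rows be

$$\begin{pmatrix}I_{e-1}&0\\0&\mathbf 1'\end{pmatrix},\qquad\mathbf 1\in\mathbb R^{m-e+1}.$$

With $\Gamma(0)$ a large multiple of $I_n$, this is a point of $\mathcal V_{n,m}$. The last $m-e+1$ columns of $O_p(C,A)$ have at most $p$ nonzero rows. So (2.5) forces $p\ge m-e+1$.

For the second claim, let $E_1$ consist of columns $1,\dots,m$ of $I_n$, and $E_0$ of columns $2,\dots,m+1$. Consider

$$y_t=E_1x_t+E_0x_{t-1},\qquad x_t=\tfrac12x_{t-1}+u_t,\qquad\{u_t\}\sim\mathrm{WN}(0,I_m).$$

Its parameter $\theta_0$ has $A=\frac12I_m$, $C=\frac12E_1+E_0$ and $G=\frac43(E_1+\frac12E_0)'$. Direct calculation gives

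$$\Gamma(0)-CA^{-1}G=-2E_0E_1',\tag{B.3}$$

which has rank $m$. The point $\theta_0$ lies in the closure of $\mathcal V_{n,m}$, as one sees by adding $\tau I$ to $\Gamma(0)$ and then perturbing $(A,G,C)$ generically.

Let $g_0$ be the function $g$ at $\theta_0$, and suppose that $0\le R\le g_0(z)$ on the unit circle. Every $v\in\operatorname{ran}R$ then lies in $\operatorname{ran}(E_1+zE_0)$ for all $|z|=1$. Thus $v_j=0$ for $j>m+1$, and $\sum_{j=1}^{m+1}(-z)^{m+1-j}v_j$ vanishes identically. Hence $R=0$.

Now let $\theta_j\in\mathcal D_p$ tend to $\theta_0$, with error covariances $R_j$. Since $0<R_j\le g_j(z)$, the sequence $R_j$ is bounded and its only limit point is $0$. Passing to the limit in (2.6) and using (B.3), we get $m\le n-m/p$, that is, $p\ge m/e$. So some neighborhood of $\theta_0$ misses every $\mathcal D_p$ with $p<m/e$. Its intersection with $\mathcal V_{n,m}$ is the required open set. ∎

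## Appendix C. Proof of Theorem 4.1

For a nilpotent matrix $F$, let $\mu_i$ be the number of its Jordan blocks of size at least $i$. If $F_1$ and $F_2$ have sequences $(\mu_i)$ and $(\kappa_i)$, the solutions of $F_1Y=YF_2$ form a space of dimension $\sum_i\mu_i\kappa_i$ (Gantmacher, 1959, Chapter VIII). In particular, the space $\mathcal Z$ of matrices commuting with $F$ has dimension $\sum_i\mu_i^2$. The similarity class of $F$ is a manifold with tangent space

$$\{\dot F:\operatorname{tr}(Y\dot F)=0\text{ for all }Y\in\mathcal Z\}.\tag{C.1}$$

Subject to $F^p=0$, the sum $\sum_i\mu_i^2$ is least when $\mu_1,\dots,\mu_p\in\{a,a+1\}$, and it then equals $c=c(m,p)$. Fix such an $F$, with similarity class $\mathcal O$.

**Lemma C.1.** *Let $p\ge2$. For generic $K\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{n\times m}$, the symmetric matrices $\Delta$ satisfying*

$$\operatorname{tr}(\Delta CYK)=0\quad\text{for all }Y\in\mathcal Z\tag{C.2}$$

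*form a space of dimension at most $\max(0,\nu-c)$.*

*Proof.* It suffices to work over $\mathbb C$. Fix $\Delta$ of rank $\rho\geq1$ and write $\Delta=UU'$, where $U$ is $n\times\rho$ of full column rank. Put $K_1=KU$ and $C_1=U'C$. The map $(K,C)\mapsto(K_1,C_1)$ is a linear surjection. So the pairs $(K,C)$ satisfying (C.2) have the same codimension $\gamma_\rho$ as

$$\mathcal A=\{(K_1,C_1):\operatorname{tr}(C_1YK_1)=0\text{ for all }Y\in\mathcal Z\}.$$

Compare $\mathcal A$ with

$$\mathcal B=\{(K_1,Y)\in\mathbb C^{m\times\rho}\times\mathcal Z:YK_1=0\}.$$

Over a fixed $K_1$, both fibers are subspaces of codimension $\dim(\mathcal ZK_1)$. Partitioning the matrices $K_1$ by this number shows that $\mathcal B$ also has codimension $\gamma_\rho$. This exchange is the symmetry of geometric rank (Kopparty, Moshkovitz and Zuiddam, 2020); a similar count appears in Crawley-Boevey (2001).

Now partition $\mathcal Z$ by the sequence $(\kappa_i)_{i\le p}$ of the restriction of $F$ to $\operatorname{ran}Y$. Let $F_\kappa$ be a nilpotent matrix with that sequence. Each such $Y$ is a surjection intertwining $F$ with $F_\kappa$, followed by an injection intertwining $F_\kappa$ with $F$. The invertible matrices commuting with $F_\kappa$ act freely on these pairs and preserve the product. So this part of $\mathcal Z$ has dimension at most $2\sum_i\mu_i\kappa_i-\sum_i\kappa_i^2$, and codimension at least $\sum_i(\mu_i-\kappa_i)^2$. For each of its elements, $YK_1=0$ imposes $\rho\sum_i\kappa_i$ independent conditions on $K_1$. Therefore

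$$\gamma_\rho\ge\sum_{i=1}^p\ \min_{\kappa\in\{0,1,2,\dots\}}\big\{(\mu_i-\kappa)^2+\rho\kappa\big\}.\tag{C.3}$$

The symmetric matrices of rank $\rho$ form a set of dimension $\rho n-\binom\rho2=\nu-\binom{n-\rho+1}2$. Project the triples $(\Delta,K,C)$ satisfying (C.2) to $(K,C)$. For generic $(K,C)$, the set of solutions of rank $\rho$ is then empty or has dimension at most

$$h(\rho)=\rho n-\tbinom\rho2-\gamma_\rho.$$

It remains to show that $h(\rho)\le\max(0,\nu-c)$ for $1\le\rho\le n$.

If $\rho\ge2a+1$, then $\rho\geq2\mu_i-1$ for every $i$. Hence $(\mu_i-\kappa)^2+\rho\kappa\ge\mu_i^2+\kappa(\kappa-1)\ge\mu_i^2$. So $\gamma_\rho\ge c$ and $h(\rho)\le\nu-c$.

If $\rho\le2a$, minimizing over real $\kappa$ in (C.3) gives $\gamma_\rho\ge\rho m-p\rho^2/4$. Thus

$$h(\rho)\le\rho\,\psi(\rho),\qquad\psi(\rho)=n-m+\tfrac12+\tfrac{p-2}4\rho.$$

We are done if $\psi(\rho)\le0$. Otherwise $\psi(2a)\geq\psi(\rho)>0$, because $p\ge2$. This gives $n+\frac12>b+(p+2)a/2\geq b+2a$, so $n-2a\ge b$. Using $2am-pa^2=c-b$, we obtain

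$$h(\rho)\le2a\,\psi(2a)=\nu-\tbinom{n-2a+1}2-(c-b)\le\nu-\tbinom{b+1}2-c+b\le\nu-c.\qquad∎$$

*Proof of Theorem 4.1.* If $m>np$, then (2.5) fails and $\mathcal D_p$ is empty. Assume $m\le np$. Define the rational map

$$\Xi:(F,K,C,\Omega,R)\longmapsto(A,G,C,\Gamma(0))$$

by $A=F+KC$ and (2.3). The set $\mathcal D_p$ lies in the image of the tuples with $F^p=0$. These form a set of dimension $m^2-c+2mn+2\nu=\dim\mathcal V+\nu-c$. So the codimension of $\mathcal D_p$ is at least $\max(0,c-\nu)$.

*The derivative.* Restrict $F$ to $\mathcal O$, and consider a point with $A$ stable and $\Omega>0$. A tangent vector in the kernel of $d\Xi$ has $\dot C=0$ and $\dot F=-\dot KC$. With $\Delta=-\dot R$, differentiating (2.3) gives

$$\dot P=A\dot PA'+\dot K\Omega K'+K\dot\Omega K'+K\Omega\dot K',$$

$$0=A\dot PC'+\dot K\Omega+K\dot\Omega,\qquad\Delta=C\dot PC'+\dot\Omega.$$

By substitution, these equations are equivalent to

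$$\dot P=F\dot PF'-K\Delta K',\qquad\dot K\Omega=-F\dot PC'-K\Delta,\qquad\dot\Omega=\Delta-C\dot PC'.$$

So $\Delta$ determines the tangent vector, with $\dot P=-\sum_{j<p}F^jK\Delta K'(F')^j$ and $\dot F=(F\dot PC'+K\Delta)\Omega^{-1}C$. For $Y\in\mathcal Z$, moving $Y$ past the powers of $F$ gives

$$\operatorname{tr}(Y\dot F)=\operatorname{tr}(\Delta\widetilde CYK),\qquad\widetilde C=\Omega^{-1}C-K'\sum_{j<p}(F')^jC'\Omega^{-1}CF^{j+1}.$$

In view of (C.1),

$$\ker d\Xi\cong\{\Delta=\Delta':\operatorname{tr}(\Delta\widetilde CYK)=0\text{ for all }Y\in\mathcal Z\}.\tag{C.4}$$

*A point mapped into $\mathcal V$.* The matrix $F$ has $\lceil m/p\rceil\le n$ Jordan blocks, and $n\le2m$. So for generic $(K_*,C)$, the pairs $(C,F)$ and $(K_*',F')$ are observable and $[C,K_*']$ has rank $n$. Take $\Omega=R=I_n$ and $K=\tau K_*$, with $\tau>0$ small enough that $A$ is stable.

Then $(C,A)$ and $(K',A')$ are observable, and the latter gives $P>0$. From (2.3) we have $P=APF'+GK'$, and hence $P=\sum_{j<p}A^jGK'(F')^j$. Since $P$ is invertible, $(G',A')$ is observable. Finally, $\operatorname{ran}[C,G']=\operatorname{ran}[C,K']=\mathbb R^n$ and $g\ge R>0$. So $\Xi$ maps a neighborhood of this point into the regular DFMs in $\mathcal D_p$.

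*The case $p\ge2$.* Let $(K_*,C)$ also satisfy Lemma C.1. After division by $\tau$, the linear system in (C.4) tends to (C.2) for $(K_*,C)$ as $\tau\to0$. For small $\tau$, its solution space therefore has dimension at most $\max(0,\nu-c)$. Thus

$$\dim\mathcal D_p\ge\operatorname{rank}d\Xi\ge\dim\mathcal V+\nu-c-\max(0,\nu-c)=\dim\mathcal V-\max(0,c-\nu),$$

which matches the bound obtained above.

*The case $p=1$.* Now $F=0$, and the condition in (C.4) reads $K\Delta\Omega^{-1}C=0$. Generically, and at the point constructed above, $\operatorname{ran}K'$ and $\operatorname{ran}(\Omega^{-1}C)$ have dimension $m$ and meet in dimension $2m-n$. In a basis adapted to both spaces, the condition sets exactly $m^2-\binom{2m-n}2$ of the $\nu$ free entries of $\Delta$ to zero. The domain of $\Xi$ has dimension $2mn+2\nu$, so

$$\operatorname{rank}d\Xi=\dim\mathcal V-\tbinom{2m-n}2.$$

This is a lower bound for $\dim\mathcal D_1$. It is also an upper bound, because the image of a rational map on a vector space has dimension at most the generic rank of its derivative. ∎

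## References

Anderson, B. D. O. and Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE Journal of Control, Measurement, and System Integration* 1, 284–292.

Bhamidi, S., Patel, D. and Pipiras, V. (2023). Dynamic factor and VARMA models: equivalent representations, dimension reduction and nonlinear matrix equations. arXiv:2307.09974.

Crawley-Boevey, W. (2001). Geometry of the moment map for representations of quivers. *Compositio Mathematica* 126, 257–293.

Cubadda, G. and Hecq, A. (2022). Dimension reduction for high-dimensional vector autoregressive models. *Oxford Bulletin of Economics and Statistics* 84. arXiv:2009.03361.

Gantmacher, F. R. (1959). *The Theory of Matrices*, Vol. 1. Chelsea.

Granger, C. W. J. and Morris, M. J. (1976). Time series modelling and interpretation. *Journal of the Royal Statistical Society A* 139, 246–257.

Hannan, E. J. and Deistler, M. (2012). *The Statistical Theory of Linear Systems*. SIAM.

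Helmke, U., Rosenthal, J. and Wang, X. (2006). Output feedback pole assignment for transfer functions with symmetries. *SIAM Journal on Control and Optimization* 45. arXiv:math/0511112.

Kopparty, S., Moshkovitz, G. and Zuiddam, J. (2020). Geometric rank of tensors and subrank of matrix multiplication. arXiv:2002.09472.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Annals of Statistics* 40, 694–726.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Lindquist, A. and Picci, G. (2015). *Linear Stochastic Systems*. Springer.

Lippi, M., Deistler, M. and Anderson, B. (2022). High-dimensional dynamic factor models: a selective survey and lines of future research. arXiv:2202.07745.

O'Reilly, J. (1981). The discrete linear time invariant time-optimal control problem: an overview. *Automatica* 17, 363–370.

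Pagano, M. (1974). Estimation of models of autoregressive signal plus white noise. *Annals of Statistics* 2, 99–108.

Peña, D. and Box, G. E. P. (1987). Identifying a simplifying structure in time series. *Journal of the American Statistical Association* 82, 836–843.

Wang, D., Zhang, X., Li, G. and Tsay, R. S. (2023). High-dimensional vector autoregression with common response and predictor factors. arXiv:2203.15170.
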